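# Reconstructing Chain-of-Thought: Compositions of Random Rotations Can Be Learned from Their Answers Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2023) study deep linear MLPs whose $L$ layers are drawn from a dictionary of $K$ orthogonal $d\times d$ matrices. They explain the advantage of chain-of-thought (CoT) by a count: a learner that sees intermediate steps must remember $K$ matrices, and one that does not must remember $K^L$. We show that this count is not a computational barrier when the data are precise. Fix $d\ge3$ and $K\ge4$, and let the dictionary consist of unknown random rotations. We recover it from input-output pairs alone, with a number of prompts, a running time and a bit precision that are all polynomial in $L$. A single input-output pair of a new task then yields all $L$ of its hidden steps in polynomial time. Given the dictionary, this decoding also works with Leaky-ReLU activations. The main new ingredient is a rigidity theorem, which detects through rational linear relations whether long products of rotations share their last factor. For arbitrary orthogonal dictionaries, one-shot prediction remains polynomial, whereas finding a consistent chain can be NP-hard.

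## 1 Introduction

Chain-of-thought prompting shows a model the intermediate steps of a computation together with its result. Li et al. (2023, Section 5) isolate the value of these steps in a simple model. A task is a product of $L$ matrices, each chosen from a fixed dictionary of $K$ orthogonal matrices. A transformer pretrained with the steps solves new tasks from one demonstration. With vanilla in-context learning (ICL), which sees only inputs and outputs, it does no better than least squares. Their explanation is that ICL would have to remember all $K^L$ products.

The steps do appear to be well hidden. Rotations preserve lengths, so no factor leaves a dominant direction in the product. In a sample of polynomial size, typically no two tasks share more than their last $O(\log L)$ layers. Even for a known dictionary, the best general method we know of for factoring a product is meet-in-the-middle search, which takes about $K^{L/2}$ steps. This leads to the question:

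<p align="center"><i>If only answers are ever shown, in pretraining and at test time, can the chain of thought be reconstructed efficiently?</i></p>

We show that it can, for fixed $K$ and $d$ and polynomially many bits of precision.

- **Learning the steps without seeing one:** Polynomially many end-to-end tasks determine a random dictionary in polynomial time (Theorem 1). The learner is never told which layers any task uses.
- **Decoding a whole chain from one answer:** Given the dictionary, one input-output pair reveals all $L$ layers in polynomial time. This holds for all $K^L$ tasks simultaneously, and also for Leaky-ReLU MLPs (Theorem 2).
- **Answering can be easier than explaining:** For every orthogonal dictionary, remembering polynomially many tasks suffices for one-shot prediction. Yet for one fixed rational dictionary, producing any chain consistent with the demonstration is NP-hard (Theorem 3).

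Section 2 fixes the model. Section 3 treats random dictionaries and Section 4 arbitrary ones. Sections 5 and 6 discuss earlier work and limitations, and the appendix contains the proofs.

## 2 Preliminaries and Setup

*Notation.* Write $[K]=\{1,\dots,K\}$ and $G=SO(d)$. Norms are Euclidean for vectors and operator norms for matrices. The parameters $K,d,\alpha$ are fixed. All constants, including the degrees of polynomial bounds, may depend on them. We assume $L\ge2$ and $\epsilon,\delta\in(0,1/2)$, and put
$$N=d^2(L+1)^{Kd^2}.$$

### 2.1 Tasks and Prompts

A *dictionary* is a tuple $W=(W_1,\dots,W_K)$ of orthogonal matrices. It is *random* if its members are independent and Haar distributed on $G$. A word $w\in[K]^L$ and an input $x\sim\mathcal N(0,I_d)$ define the chain
$$s^0=x,\qquad s^\ell=\phi(W_{w_\ell}s^{\ell-1}),\qquad y=s^L .$$
Here $\phi(z)=\max(\alpha z,z)$ acts coordinatewise and $\alpha\in(0,1]$ is rational. Except in Theorem 2 we take $\alpha=1$, so that
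$$y=W_wx,\qquad W_w=W_{w_L}\cdots W_{w_1}.$$
The *last letter* $w_L$ gives the leftmost factor.

A CoT prompt shows whole chains, while an ICL prompt shows only pairs $(x,y)$. An ICL prompt with $d$ pairs determines $W_w$ through a linear system. With probability $1-\delta$, solving $m$ such Gaussian systems loses only $O(\log(m/\delta))$ bits. We therefore identify a *pretraining task* with the matrix $W_w$. Its word is hidden. Unless stated otherwise, the words of different tasks are independent and uniform.

### 2.2 Model of Computation

Our algorithms are Turing machines that know $K,d,\alpha,L$. They may request any input number to within $2^{-B}$ at cost $B$, and the rounding may be adversarial. A polynomial-time algorithm thus tolerates arbitrary noise of magnitude $2^{-\mathrm{poly}}$. No exact real arithmetic is assumed.

## 3 Provable Recovery of Chain-of-Thought from Answers

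**Theorem 1 (Answers determine the dictionary).** *Let $d\ge3$ and $K\ge4$, and let $W$ be an unknown random dictionary. There is an algorithm that uses $O(N\delta^{-1}\log(1/\delta))$ pretraining tasks and time $\mathrm{poly}(L,1/\delta,\log(1/\epsilon))$, with the following guarantee. With probability at least $1-\delta-2^{-L}$, its output satisfies, after relabeling,*
$$\|\hat W_a-\varsigma W_a\|\le\epsilon\quad\text{for all }a\in[K].$$
*Here $\varsigma\in\{\pm1\}$ is a common sign, and $\varsigma=1$ when $d$ is odd.*

**Theorem 2 (One answer determines the chain).** *Let $d\ge3$, let $\alpha\in(0,1]$ be rational, and let $W$ be a random dictionary. There is a $\mathrm{poly}(L)$-time algorithm such that, with probability at least $1-2^{-L}$ over $(W,x)$, the following holds for every $w\in[K]^L$: given $W$, $x$ and the output $y$ of the chain, it returns $w$.*

**Corollary 1 (ICL data suffice for CoT).** *In the setting of Theorem 1, one demonstration $(x,y)$ of any new task suffices to compute all $L$ steps of that task on any unit test input, to accuracy $\epsilon$. The time and probability bounds are those of Theorem 1. If $d$ and $L$ are both even, the odd-numbered steps are determined up to one common sign.*

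**Remark 1.** The sign cannot be resolved in that case, because $W$ and $-W$ generate the same data. The values $d=5$, $K=4$ used by Li et al. are covered and have no such ambiguity.

The construction has three components.

(i) *Digits become identities.* The entries of the $K^L$ tasks are integer polynomials of degree $L$ in only $Kd^2$ numbers. The tasks therefore span a space of dimension at most $N$ over $\mathbb Q$. Lattice reduction finds all rational linear relations among such quantities, without knowing $W$. For a random dictionary, each of these relations holds identically on $G^K$.

(ii) *Identities expose a shared layer.* Let $V$ be the rational span of many pretraining tasks. If a fresh task $T$ has last letter $b$, then $W_aW_b^\top T$ is also a task, so it probably lies in $V$. Four fresh tasks share their last letter with constant probability. When their previous letters are distinct, we prove that the only matrices carrying all four into $V$ are rational combinations of the $W_aW_b^\top$. The dictionary can be extracted from this $K$-dimensional space.

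(iii) *Identities can be evaluated elsewhere.* Once $y$ is written as a polynomial in $(W,x)$, we can compute what the same word would output under a different dictionary. We choose complex rotations with strongly attracting directions, for which the output shows the last layer.

## 4 Further Investigation on Arbitrary Dictionaries

Without randomness in the dictionary, prediction and chain recovery separate.

**Theorem 3 (Answering versus explaining).**

*(a) Let $W$ be any unknown dictionary, and let the words of all tasks be i.i.d. from any distribution on $[K]^L$. Given $\lceil3N/\delta\rceil$ pretraining tasks and one demonstration $(x,Mx)$ of a new task $M$, an algorithm running in time $\mathrm{poly}(L,1/\delta,\log(1/\epsilon))$ returns $\hat M$ such that $\|\hat M-M\|\le\epsilon$ with probability at least $1-\delta$.*

*(b) For every $d\ge4$ there is a fixed finite dictionary of rational rotations with the following property. Suppose a randomized polynomial-time algorithm, for every $L$ and $w\in[K]^L$, maps $(x,W_wx)$ with probability at least $2/3$ to some $w'\in[K]^L$ satisfying $W_{w'}x=W_wx$. Then $\mathrm{NP}=\mathrm{RP}$.*

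The predictor in (a) writes the demonstrated output as a rational combination of the outputs of the remembered tasks, using coefficients with few digits. It then applies the same combination to the test input.

## 5 Related Work

Intermediate supervision is known to make some hard learning problems tractable (Wies et al., 2023; Joshi et al., 2025; Magen et al., 2026). Our results show that the dictionary model of Li et al. (2023), with random rotations and precise data, gives no superpolynomial separation of this kind as depth grows. Marchetti et al. (2026) study how networks learn to compose group elements that are given as input. Here the sequence and the generators are both hidden.

Recovering exact relations from digits by lattice reduction goes back to Lenstra et al. (1982), Lagarias and Odlyzko (1985) and Kannan et al. (1988). The closest learning results are those of Gamarnik and Zadik (2018) and Gamarnik et al. (2021). They solve linear regression from one sample when the coefficients are rational with a known denominator, or lie in a known finite set, at a cost polynomial in the size of that set. In our problem the set is unknown and exponentially large. Theorem 3(a) combines their union-bound argument with the classical polynomial growth of finitely generated matrix algebras (see Procesi, 1967).

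Factoring a product of known rotations is called exact synthesis in quantum computing. Polynomial algorithms exist for special arithmetic generators (Kliuchnikov et al., 2013; Parzanchevski and Sarnak, 2018), while general generators are handled by exponential search (Amy et al., 2013). To our knowledge, Theorem 2 is the first polynomial algorithm for random generators, and no subexponential algorithm was known for the unknown-generator problem of Theorem 1.

Several of our tools are borrowed. Separation bounds for random rotations appear in Kaloshin and Rodnianski (2001). Computing the multipliers that carry one space into another is used in attacks on algebraic codes (Couvreur et al., 2017). We also use Jennrich's diagonalization method (see Leurgans et al., 1993) and the ping-pong argument of Tits (1972). Theorem 3(b) is a short consequence of Myasnikov et al. (2015). The rigidity theorem (Proposition 1), and the algorithms built from these parts, are what we add.

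## 6 Conclusion, Limitations, and Discussion

For compositions of random rotations, the final answers contain the whole chain of thought in a form that can be extracted in time polynomial in its length. Neither intermediate supervision nor memorization of $K^L$ matrices is necessary.

The results are asymptotic in $L$, and their exponents grow with $Kd^2$. They offer no practical method at $L=6$. They say nothing about what gradient descent finds, so they do not conflict with the experiments of Li et al. High precision is essential: counting shows that identifying a word requires $\Omega(L)$ bits of $y$, and we use a much larger polynomial.

Three questions remain open. Do $O(L)$ bits suffice in polynomial time? Can the exponent be made independent of $K$ and $d$? Does Theorem 1 extend to $K\in\{2,3\}$, or to Leaky-ReLU activations?

## References

- M. Amy, D. Maslov, M. Mosca, M. Roetteler. A meet-in-the-middle algorithm for fast synthesis of depth-optimal quantum circuits. *IEEE TCAD*, 2013.
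- A. Couvreur, I. Márquez-Corbella, R. Pellikaan. Cryptanalysis of McEliece cryptosystem based on algebraic geometry codes and their subcodes. *IEEE Trans. Inf. Theory*, 2017.
- P. Diaconis, P. Forrester. Hurwitz and the origins of random matrix theory in mathematics. *Random Matrices Theory Appl.*, 2017.
- D. Gamarnik, E. Kızıldağ, I. Zadik. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. *IEEE Trans. Inf. Theory*, 2021.
- D. Gamarnik, I. Zadik. High dimensional linear regression using lattice basis reduction. *NeurIPS*, 2018.
- N. Joshi et al. A theory of learning with autoregressive chain of thought. *COLT*, 2025.
- V. Kaloshin, I. Rodnianski. Diophantine properties of elements of SO(3). *GAFA*, 2001.
- R. Kannan, A. Lenstra, L. Lovász. Polynomial factorization and nonrandomness of bits of algebraic and some transcendental numbers. *Math. Comp.*, 1988.
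- V. Kliuchnikov, D. Maslov, M. Mosca. Fast and efficient exact synthesis of single-qubit unitaries generated by Clifford and T gates. *Quantum Inf. Comput.*, 2013.
- M. Kuranishi. On everywhere dense imbedding of free groups in Lie groups. *Nagoya Math. J.*, 1951.
- J. Lagarias, A. Odlyzko. Solving low-density subset sum problems. *JACM*, 1985.
- A. Lenstra, H. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.*, 1982.
- S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.*, 1993.
- Y. Li, K. Sreenivasan, A. Giannou, D. Papailiopoulos, S. Oymak. Dissecting chain-of-thought: Compositionality through in-context filtering and learning. *NeurIPS*, 2023.
- R. Magen, N. Joshi, G. Vardi. The surprising expressivity of a single neuron with autoregressive chain-of-thought. arXiv:2610.17283, 2026.
- G. Marchetti, D. Kunin, A. Myers, F. Acosta, N. Miolane. Sequential group composition: A window into the mechanics of deep learning. arXiv:2602.03655, 2026.
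- A. Myasnikov, A. Nikolaev, A. Ushakov. Knapsack problems in groups. *Math. Comp.*, 2015.
- O. Parzanchevski, P. Sarnak. Super-golden-gates for PU(2). *Adv. Math.*, 2018.
- C. Procesi. Non-commutative affine rings. *Atti Accad. Naz. Lincei*, 1967.
- S. Świerczkowski. A class of free rotation groups. *Indag. Math.*, 1994.
- J. Tits. Free subgroups in linear groups. *J. Algebra*, 1972.
- N. Wies, Y. Levine, A. Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. *ICLR*, 2023.

# Appendix

## A Construction

Throughout, $X=(X_1,\dots,X_K)$ is a variable dictionary, $X_w=X_{w_\ell}\cdots X_{w_1}$ for $w\in[K]^\ell$, and $u$ is a variable input.

### A.1 From Digits to Identities

**Lemma 1 (Few tasks span most tasks).** *Let $w^0,\dots,w^m$ be i.i.d. words of length $L$. With probability at least $1-N/(m+1)$, there is $c\in\mathbb Z^{m+1}$ with $c_0\ne0$ and $\|c\|\le(N+1)!\,d^{LN}$ such that $\sum_ic_iX_{w^i}=0$ for all matrices $X_1,\dots,X_K$.*

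**Proof.** Each $X_w$ is a matrix of polynomials. Its coefficients form a vector in $\mathbb Z^N$ with entries of magnitude at most $d^L$. Among any $m+1$ vectors, those outside the span of the others are linearly independent, so there are at most $N$ of them. By exchangeability, the vector of $w^0$ is one of them with probability at most $N/(m+1)$. Otherwise, Cramer's rule gives a relation with at most $N+1$ nonzero coefficients, each of magnitude at most $N!\,d^{LN}$. ∎

A *relation* among vectors $v_1,\dots,v_m$ is a vector $c\in\mathbb Q^m$ with $\sum_ic_iv_i=0$.

**Lemma 2 (Lattice step).** *Let $v_1,\dots,v_m\in\mathbb R^p$, $H\ge1$ and $\eta\in(0,1)$. Put $\rho=2^m(1+\sqrt{mp})H$. One can compute linearly independent integer vectors $c$, each satisfying*
$$\|c\|\le\rho,\qquad\Big\|\sum_ic_iv_i\Big\|\le\eta,$$
*whose span contains every integer relation of norm at most $H$. The time is polynomial in $m$, $p$, $\log H$, $\log(1/\eta)$ and $\log(2+\max_i\|v_i\|)$.*

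**Proof.** Choose $B$ with $2^{-B}\rho(1+\sqrt{mp})\le\eta$. Let $\tilde v_i\in\mathbb Z^p$ be within $1$ of $2^Bv_i$ in each coordinate. Apply the LLL algorithm to the lattice
$$\Big\{\big(c,\textstyle\sum_ic_i\tilde v_i\big):c\in\mathbb Z^m\Big\}.$$
In polynomial time it returns a basis $b_1,\dots,b_m$ whose Gram–Schmidt vectors obey $\|b_i\|\le2^{m/2}\|b_j^*\|$ for $i\le j$ (Lenstra et al., 1982). If $b_j$ is the last basis vector used by a nonzero lattice vector $b$, then $\|b\|\ge\|b_j^*\|$. Hence $b$ lies in the span of the basis vectors of norm at most $2^{m/2}\|b\|$.

Output the $c$-parts of the basis vectors of norm at most $\rho$. For every $c$ we have $\|\sum_ic_i(\tilde v_i-2^Bv_i)\|\le\sqrt{mp}\,\|c\|$. Thus a relation of norm at most $H$ gives a lattice vector of norm at most $(1+\sqrt{mp})H$, and is in the span of the output. The same inequality and the choice of $B$ give $\|\sum_ic_iv_i\|\le\eta$ for each output. ∎

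**Definition 1.** An integer polynomial in the $\nu=Kd^2+d$ entries of $(X,u)$ has *size at most $h$* if its degree is at most $h$ and its coefficients have absolute sum at most $2^h$. A polynomial is *null* if it vanishes on $G^K\times\mathbb R^d$. The pair $(W,x)$ is *generic* if $\|x\|\le C_02^L$ and
$$|F(W,x)|\ge2^{-C_0h^{\nu+2}}$$
for every integer $h>L$ and every non-null $F$ of size at most $h$.

In particular, every rational polynomial that vanishes at a generic pair is null. We call this property *transfer*. Relabeling or transposing the dictionary preserves genericity, as does negating it when $d$ is even.

**Lemma 3.** *For a suitable constant $C_0$, a random dictionary and an independent Gaussian input are generic with probability at least $1-2^{-L}$.*

**Proof.** By Hurwitz's parametrization, a Haar rotation is a product of $d(d-1)/2$ rotations of fixed coordinate planes, whose angles are independent and have bounded densities (see Diaconis and Forrester, 2017). Let $\theta_1,\dots,\theta_q$ be the angles of all $K$ matrices, and put $z_j=e^{i\theta_j}$.

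Each matrix entry is an integer polynomial of degree at most one in each pair $(\cos\theta_j,\sin\theta_j)$. For $F$ of size at most $h$, it follows that
$$\tilde F(z,u)=\prod_{j=1}^q(2z_j)^h\cdot F\tag{A.1}$$
is a polynomial of degree at most $2h$ in each variable. Its coefficients lie in $\mathbb Z[i]$ and have magnitude $2^{O(h)}$. It is zero exactly when $F$ is null.

The $q+d$ variables are independent, and each falls in a given disc of radius $\beta\le1$ with probability $O(\beta)$. Consider a univariate polynomial of degree at most $2h$ with leading coefficient $a$. Its modulus is at least $|a|\beta^{2h}$ at every point that is $\beta$-far from its roots. Applying this one variable at a time, passing to the leading coefficient each time, gives
$$\Pr\big[|\tilde F|<\beta^{2h(q+d)}\big]=O(h\beta)\qquad\text{for non-null }F.$$

There are $2^{O(h^{\nu+1})}$ polynomials of size at most $h$. We can therefore choose $\log(1/\beta)=O(h^{\nu+1})$ so that their total failure probability is at most $2^{-h-1}$. The sum over $h>L$ is $2^{-L-1}$. Markov's inequality bounds $\Pr[\|x\|>C_02^L]$ by another $2^{-L-1}$. ∎

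**Lemma 4 (Exact relations).** *Let $(W,x)$ be generic. Suppose the coordinates of $v_1,\dots,v_m\in\mathbb R^p$ are values at $(W,x)$ of polynomials of size at most $h$. From $h$ and the digits of the $v_i$, one can compute a basis of their relations in time $\mathrm{poly}(m,p,h,L)$. Neither the polynomials nor $(W,x)$ need be known.*

**Proof.** By transfer and (A.1), the relations form the kernel of an integer matrix with $m$ columns and entries of magnitude $2^{O(h)}$. By Cramer's rule, this kernel is spanned by integer vectors of norm at most $H=2^{O(m(h+\log m))}$.

Apply Lemma 2 with this $H$, noting that $\rho$ does not depend on $\eta$. If $\|c\|\le\rho$, the coordinates of $\sum_ic_iv_i$ are values of polynomials of size at most $h'=L+h+\lceil\log_2(m\rho)\rceil$. Take $\eta=2^{-C_0(h')^{\nu+2}-1}$. Genericity then forces every output to be an exact relation. ∎

### A.2 Rigidity of Long Products

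Let $\mathcal A$ consist of the rational linear combinations of products of the $X_a$ and $X_a^\top$, viewed as matrix-valued functions on $G^K$. Let $\mathcal V_\ell\subset\mathcal A$ be the rational span of the $X_w$ with $w\in[K]^\ell$. Every $f\in\mathcal A$ satisfies
$$f(\sigma X\sigma^\top)=\sigma f(X)\sigma^\top\qquad\text{for all }\sigma\in O(d).\tag{A.2}$$

Substituting commuting variables $z_a,z_a^{-1}$ for $X_a,X_a^\top$ gives a Laurent polynomial $f^{\rm ab}$. It depends only on the function $f$: when all $X_a$ rotate one common plane, $f^{\rm ab}$ gives the eigenvalue of $f(X)$ on a common eigenvector. On any commuting tuple, $f(X)=f^{\rm ab}(X)$. Since distinct monomials are independent,
$$I\text{ and the functions }X_aX_b^\top\ (a\ne b)\text{ are linearly independent.}\tag{A.3}$$

**Proposition 1 (Rigidity).** *Let $d\ge3$, $\ell\ge1$ and $f\in\mathcal A$.*

*(a) If $fX_w\in\mathcal V_{\ell+1}$ for four words of length $\ell$ with distinct last letters, then $f\in\mathcal V_1$.*

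*(b) If $ff^\top=I$, and $fX_w\in\mathcal V_\ell$ for two words of length $\ell$ with distinct last letters, then $f=\pm I$.*

The proof uses a notion of degree adapted to the relation $X_aX_a^\top=I$. Put $n=\lfloor(d-1)/2\rfloor$. Let $J_0$ be block diagonal, with $n$ blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ followed by a zero block. Thus $\ker J_0$ has dimension one for odd $d$ and two for even $d$. Let $\mathcal O$ be the $O(d)$-conjugacy class of $J_0$. It has three properties.

- It is a single $G$-orbit, because reflection along a vector of $\ker J_0$ commutes with $J_0$.
- It contains every matrix obtained from $J_0$ by negating blocks. In particular, $-\mathcal O=\mathcal O$.
- It spans the skew-symmetric matrices. Indeed, negating one block and subtracting isolates the generator of a plane rotation.

Let $\Omega=\mathcal O^K\times G^K$, a connected real-analytic manifold. A point $\omega=(J,X)\in\Omega$ defines the loop $X_a(\theta)=e^{\theta J_a}X_a$, $a\in[K]$. Let $E_a\subset\mathbb C^d$ be the $i$-eigenspace of $J_a$. It has dimension $n$ and spectral projection $P_a=-(J_a^2+iJ_a)/2$. With $t=e^{i\theta}$,
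$$e^{\theta J_a}=tP_a+(I-P_a-\bar P_a)+t^{-1}\bar P_a.$$

Along a loop, a polynomial function $f$ on $G^K$ becomes a Laurent polynomial $\sum_jf_j(\omega)t^j$, with coefficients analytic on $\Omega$. Its *frequency* is the largest $|j|$ for which $f_j$ is not identically zero, and is zero if $f=0$. Since $-\mathcal O=\mathcal O$, a function of frequency $e\ge1$ has $f_e\not\equiv0$. Elements of $\mathcal V_\ell$ have frequency at most $\ell$.

**Lemma 5.** *A polynomial function of frequency zero is constant. A polynomial function of frequency at most one is a sum of functions that each depend on a single $X_a$.*

**Proof.** We work entrywise. The complex polynomial functions of frequency at most $e$ form a space invariant under left and right translation by $G^K$, since translations carry loops to loops. By the Peter–Weyl theorem, this space is a sum of full spaces of matrix coefficients of irreducible representations $\pi_1\otimes\dots\otimes\pi_K$.

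Let $e(\pi)$ be the largest eigenvalue of $-i\,d\pi(J_0)$. These eigenvalues are integers because $\exp(2\pi J_0)=I$. They are symmetric about zero because $-J_0$ is $G$-conjugate to $J_0$. For nontrivial $\pi$ they are not all zero, because $\mathcal O$ spans the Lie algebra. Hence $e(\pi)\ge1$ for nontrivial $\pi$.

On the loop with all $J_a=J_0$ and all $X_a=I$, the character of $\pi_1\otimes\dots\otimes\pi_K$ contains the power $t^{\sum_ae(\pi_a)}$. So at most $e$ of the $\pi_a$ can be nontrivial. ∎

**Lemma 6.** *Let $f\in\mathcal A$ have frequency $e$, and let $w\in[K]^\ell$ have last letter $a$. If $fX_w$ has frequency less than $e+\ell$, then $f_e(\omega)E_a=0$ for all $\omega\in\Omega$.*

**Proof.** The coefficient of $t^\ell$ in $X_w$ is
$$\Pi(\omega)=P_{w_\ell}X_{w_\ell}\cdots P_{w_1}X_{w_1},$$
and its range lies in $E_a$. It has rank $n$ when all $X_b=I$ and all $J_b=J_0$. By analyticity, its range equals $E_a$ on a dense subset of $\Omega$. The coefficient of $t^{e+\ell}$ in $fX_w$ is $f_e\Pi$, which vanishes by assumption. Thus $f_eP_a=0$ on a dense set, and hence everywhere. ∎

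**Proof of Proposition 1.** Let $e$ be the frequency of $f$.

*(a)* Label the four last letters $1,2,3,4$, and suppose $e\ge2$. By Lemma 6, $f_e$ annihilates $E_1+\dots+E_4$.

Choose $J_2=-J_1$ and $J_4=-J_3$ with $\ker J_1\cap\ker J_3=0$. This is possible because $2\dim\ker J_0\le d$. Then $E_1+E_2$ and $E_3+E_4$ are the complexified ranges of $J_1$ and $J_3$, and together they span $\mathbb C^d$. Spanning is an open condition. So $f_e$ vanishes on an open set, hence on $\Omega$, which is a contradiction.

Therefore $e\le1$, and $f$ is additive in the sense of Lemma 5. It follows that each monomial of $f^{\rm ab}$ involves at most one variable. Also, $f^{\rm ab}=(fX_w)^{\rm ab}/X_w^{\rm ab}$ is homogeneous of degree one. Hence $f^{\rm ab}=\sum_ac_az_a$ with $c_a\in\mathbb Q$.

The additive function $f-\sum_ac_aX_a$ now vanishes on all commuting tuples. These include every tuple $(I,\dots,I,X_a,I,\dots,I)$, and an additive function that vanishes on those is zero.

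*(b)* Let the last letters be $a\ne b$, and suppose $e\ge1$. By Lemma 6, $f_e$ annihilates $E_a+E_b$. The coefficient of $t^{2e}$ in $ff^\top=I$ gives $f_ef_e^\top=0$. With respect to the bilinear form $v^\top v'$ on $\mathbb C^d$, the row space of $f_e$ is therefore a totally isotropic subspace of
$$\mathcal U(\omega)=(E_a+E_b)^\perp .$$

Let $\omega_0$ be the point with all $X_c=I$, with $J_b=-J_0$, and with all other $J_c=J_0$. There $\mathcal U$ is the complexification of $\ker J_0$. On a connected neighborhood of $\omega_0$, the space $\mathcal U$ varies analytically, the form on it is nondegenerate, and $\mathbb C^d=E_a\oplus E_b\oplus\mathcal U$.

If $d$ is odd, $\mathcal U$ is a non-isotropic line, so $f_e=0$ near $\omega_0$.

If $d$ is even, $\mathcal U$ is a plane with exactly two isotropic lines $\lambda_\pm(\omega)$, and these vary analytically. The row space of $f_e$ lies in one of them. So at each point, $f_e\lambda_+=0$ or $f_e\lambda_-=0$. By analyticity one alternative, say $f_e\lambda_+=0$, holds on the whole neighborhood.

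Let $\sigma$ be the reflection along a vector of $\ker J_0$. Conjugation by $\sigma$ acts on $\Omega$ and fixes $\omega_0$, while $\sigma$ exchanges the two lines $\lambda_\pm(\omega_0)$. Hence $\sigma\lambda_-(\omega)=\lambda_+(\sigma\omega\sigma)$ near $\omega_0$. By (A.2),
$$f_e(\omega)\lambda_-(\omega)=\sigma f_e(\sigma\omega\sigma)\,\lambda_+(\sigma\omega\sigma)=0 .$$
Thus $f_e$ annihilates $\mathcal U$ as well, and again $f_e=0$ near $\omega_0$.

In both cases analyticity gives $f_e\equiv0$, a contradiction. So $e=0$, and $f$ is the constant $f(I,\dots,I)$. This is a scalar orthogonal matrix. ∎

### A.3 Learning the Dictionary

Put $r=\lceil K^8\ln(4/\delta)\rceil$ and $m=\lceil16rKN/\delta\rceil$. Draw tasks $M_1,\dots,M_m$, and let $V$ be their rational span. Draw $r$ further quadruples of tasks. Process each quadruple $(T_1,\dots,T_4)$ as follows, and discard it if a step cannot be completed.

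1. Compute a basis of the rational vector space
$$\mathcal C=\{g\in\mathbb R^{d\times d}:gT_j\in V\text{ for }j=1,\dots,4\}.$$
Require $\dim\mathcal C=K$, and call the basis $g_1,\dots,g_K$.
2. Compute a basis of
$$\mathcal Q=\Big\{Q\in\mathbb Q^{K\times K}:\sum_{i,j}Q_{ij}\,g_ig_j^\top\in\mathbb QI\Big\}.$$
Require $\dim\mathcal Q=K$. Find $Q_1,Q_2\in\mathcal Q$, with coordinates in $\{0,\dots,K^2\}$, such that $Q_2$ is invertible and $Q_1Q_2^{-1}$ has $K$ distinct rational eigenvalues.
3. For each eigenvalue, take a rational eigenvector $\xi$ and form $g=\sum_i\xi_ig_i$. Write $gT_1=\sum_ic_iM_i$ with rational $c_i$, and divide $g$ by $\sum_ic_i$.
4. Accept if the $K$ resulting matrices are orthogonal.

The procedure returns the matrices of the first accepted quadruple.

**Lemma 7.** *Fix a generic pair $(W,x)$. The procedure runs in polynomial time. With probability at least $1-\delta/2$ over the words, it returns $\{W_aW_b^\top:a\in[K]\}$ for some $b\in[K]$. Each output is given as an explicit rational combination of the matrices $M_iT_1^\top$.*

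**Proof.** *Step 1: Running time.* The elements of $\mathcal C$ are the common values in the system
$$\sum_ic_i^1M_iT_1^\top=\dots=\sum_ic_i^4M_iT_4^\top,\qquad c^j\in\mathbb Q^m .$$
This is a relation problem for $4m$ vectors whose coordinates have size $O(L)$. One use of Lemma 4 gives a spanning set of $\mathcal C$, and a second selects a basis. A third, applied to $I$ and the $g_ig_j^\top$, gives $\mathcal Q$. The same lemma decides whether $gg^\top=I$.

We clear denominators before each use. The uses are nested to constant depth, so all sizes stay polynomial. What remains is rational linear algebra and rational root finding.

*Step 2: Two likely events.* Call a quadruple *good* if its four words have the same last letter and distinct second-to-last letters. This has probability at least $K^{-8}$. So some quadruple is good, except with probability $\delta/4$.

Next, shift the last letter of any of the $4r$ words cyclically by any fixed amount. The result is a uniform word independent of $M_1,\dots,M_m$. By Lemma 1, all $4rK$ resulting tasks lie in $V$, except with probability $4rKN/(m+1)\le\delta/4$.

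Assume both events, and put $\mathcal C_b=\operatorname{span}_{\mathbb Q}\{W_aW_b^\top:a\in[K]\}$. By (A.3) and transfer, $\dim\mathcal C_b=K$. The second event gives
$$\mathcal C\supseteq\mathcal C_b\quad\text{whenever all four words have last letter }b.\tag{A.4}$$

*Step 3: If $\mathcal C=\mathcal C_b$, the quadruple is accepted with the correct output.* Write $g_i=\sum_aA_{ia}W_aW_b^\top$, where $A$ is rational and invertible. Then
$$\sum_{i,j}Q_{ij}g_ig_j^\top=\sum_{a,a'}(A^\top QA)_{aa'}W_aW_{a'}^\top .$$
By (A.3) and transfer, $\mathcal Q$ consists exactly of the matrices $A^{-\top}\Delta A^{-1}$ with $\Delta$ rational and diagonal. Consequently
$$Q_1Q_2^{-1}=A^{-\top}\Delta_1\Delta_2^{-1}A^\top .$$

The conditions on $Q_1,Q_2$ say that a certain nonzero polynomial in their coordinates, of degree $K+2\binom K2=K^2$, does not vanish. So the grid search succeeds. The eigenvectors are multiples of the columns of $A^{-\top}$, and they yield $g=\gamma W_aW_b^\top$ with $\gamma\in\mathbb Q\setminus\{0\}$, one for each $a$.

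The equality $gT_1=\sum_ic_iM_i$ transfers to $G^K$. Evaluating it at $(I,\dots,I)$ gives $\gamma=\sum_ic_i$. The normalized matrices are therefore exactly the $W_aW_b^\top$.

*Step 4: A good quadruple has $\mathcal C=\mathcal C_b$.* Let $w^1,\dots,w^4$ be the words of any quadruple. Each $g\in\mathcal C$ equals $f(W)$ for some $f\in\mathcal V_LX_{w^1}^\top\subset\mathcal A$. By transfer, $fX_{w^j}\in\mathcal V_L$ for all four $j$.

If the quadruple is good with last letter $b$, then Proposition 1(a) applies to $fX_b$ with $\ell=L-1$. It gives $fX_b\in\mathcal V_1$, so $g\in\mathcal C_b$. Together with (A.4), this proves the claim.

*Step 5: Every accepted quadruple has $\mathcal C=\mathcal C_b$ for some $b$.* Its $K$ outputs are orthogonal and form a basis of $\mathcal C$, so one of them is not $\pm I$. Let $f$ correspond to this output as in Step 4. By transfer, $ff^\top=I$. Proposition 1(b) shows that the four words share a last letter $b$. Now (A.4) and $\dim\mathcal C=K$ give $\mathcal C=\mathcal C_b$. ∎

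**Proof of Theorem 1.** Assume genericity, which fails with probability at most $2^{-L}$. Run the procedure on the tasks and on their transposes. The transposes are uniform tasks for the dictionary $(W_a^\top)_a$. By Lemma 7, with probability at least $1-\delta$ we obtain two lists
$$R_a=W_aW_b^\top,\qquad S_a=W_a^\top W_c\qquad(a\in[K]),$$
each in an unknown order and available to any polynomial precision.

We first align the lists. For $a\ne a'$,
$$\operatorname{tr}(R_aR_{a'}^\top)=\operatorname{tr}(S_aS_{a'}^\top)=\operatorname{tr}(W_aW_{a'}^\top).$$
Different unordered pairs $\{a,a'\}$ give different functions on $G^K$, so by genericity their values differ by at least $2^{-\mathrm{poly}(L)}$. Since $K\ge3$, only the identity permutation fixes every unordered pair. Matching these traces therefore aligns the lists. The index $b$ is the one with $R_b=I$.

Now consider the linear system in an unknown real matrix $Y$,
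$$R_aY=Y\,S_bS_a^\top\qquad(a\in[K]).$$
Since $S_bS_a^\top=W_b^\top W_a$, it says that $YW_b^\top$ commutes with every $R_a$. In particular, $Y=W_b$ is a solution.

For $d\ge3$, the group $G$ has a dense subgroup generated by two elements (Kuranishi, 1951), and only scalars commute with all of $G$. So the system has rank $d^2-1$ for some dictionary. A minor of that order is thus non-null, and the rank at $W$ is also $d^2-1$.

By genericity, every minor at $W$ is zero or has magnitude at least $2^{-\mathrm{poly}(L)}$. Cramer's rule therefore computes a nonzero solution to the required precision in polynomial time. Scaling it to Frobenius norm $\sqrt d$ gives $\varsigma W_b$. For odd $d$, we choose the sign that makes the determinant positive. Finally, $R_a(\varsigma W_b)=\varsigma W_a$. ∎

### A.4 Decoding the Chain

Let $\mathcal D$ be the set of diagonal matrices with diagonal entries in $\{\alpha,1\}$. Write $[v]$ for the complex line through $v$.

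**Lemma 8 (A readable dictionary).** *Let $d\ge3$. There are invertible matrices $Z_1,\dots,Z_K$ and a vector $u_0$, all over $\mathbb Q(i)$, with two properties.*

1. *Every null polynomial vanishes at $(Z,u_0)$.*
2. *For all $w\in[K]^L$ and $D_1,\dots,D_L\in\mathcal D$, the word $w$ can be computed in polynomial time from $\pm D_LZ_{w_L}\cdots D_1Z_{w_1}u_0$.*

**Proof.** Let $v=\sqrt{2/d}\,(e^{2\pi ij/d})_{j=1}^d$. Its real and imaginary parts are orthonormal, its coordinates are nonzero, and $\bar v^\top Dv>0$ for all $D\in\mathcal D$.

Rational rotations are dense in $G$, by the Cayley transform. We can therefore choose $v_1,\dots,v_K\in\mathbb Q(i)^d$ close to $v$, each with orthonormal real and imaginary parts. Since $d\ge3$, their lines can be taken distinct. If they are close enough to $v$, then:

- $\bar v_a^\top Dv_b\ne0$ for all $a,b$ and $D\in\mathcal D$;
- $[Dv_a]=[D'v_b]$ forces $[Dv]=[D'v]$, so that $D$ and $D'$ are proportional and $a=b$.

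Put $\Gamma_a=v_a\bar v_a^\top/2$ and
$$Z_a(t)=t\Gamma_a+(I-\Gamma_a-\bar\Gamma_a)+t^{-1}\bar\Gamma_a .$$
This matrix is invertible for $t\ne0$, and is a real plane rotation for $|t|=1$. A null polynomial thus vanishes at $(Z(t),u)$ for $|t|=1$ and real $u$. It is a Laurent polynomial in $t$ and a polynomial in $u$, so it vanishes for all $t\ne0$ and $u\in\mathbb C^d$. This gives property 1.

In projective space, take small disjoint closed balls around the distinct points $[Dv_a]$, avoiding every hyperplane $\ker\Gamma_b$. We measure distance by the sine of the angle and use a rational radius, so that membership can be tested exactly.

As $t\to\infty$, we have $Z_a(t)/t\to\Gamma_a$. Hence, for a large fixed integer $t$, each $DZ_a(t)$ maps the union of the balls into the ball around $[Dv_a]$. Set $Z_a=Z_a(t)$ and $u_0=v_1$.

By induction, the line of the given vector lies in the ball around $[D_Lv_{w_L}]$. This identifies $w_L$, and it identifies $D_L$ up to a scalar. Apply $(D_LZ_{w_L})^{-1}$ and repeat. Scalars do not affect lines, and all numbers have $O(L)$ bits. ∎

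**Proof of Theorem 2.** Assume $(W,x)$ is generic, and fix any word $w$. Let $D_\ell\in\mathcal D$ record the slopes used by the activation in layer $\ell$ on this input. Treating these matrices as constants, define
$$\Phi(X,u)=D_LX_{w_L}\cdots D_1X_{w_1}u .$$
Then $y=\Phi(W,x)$. If $q_0$ is the denominator of $\alpha$, each coordinate of $q_0^L\Phi$ is an integer polynomial of size $O(L)$. Genericity covers all polynomials at once, so it does not matter that the $D_\ell$ depend on $(W,x)$.

For each coordinate $j$, apply Lemma 4 to $q_0^Ly_j$ together with the values at $(W,x)$ of all monomials of degree $L$ in $X$ and degree one in $u$. There are polynomially many of these. Some relation involves $y_j$, so some relation in the computed basis does too.

Solving for $y_j$ gives an explicit rational polynomial $\hat\Phi_j$ with $\hat\Phi_j(W,x)=y_j$. By transfer, $\hat\Phi_j-\Phi_j$ is null. Lemma 8 gives $\hat\Phi(Z,u_0)=\Phi(Z,u_0)$. We compute this vector exactly and read off $w$. ∎

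**Proof of Corollary 1.** Theorem 1 supplies the relabeled dictionary $\varsigma W$ to the polynomial precision that the decoder needs. Both algorithms use the same genericity event. The demonstrated output is $\varsigma^L$ times the output of the same word in $\varsigma W$. The decoder is unaffected by this sign, so it returns $w$.

Running $w$ with $\varsigma W$ produces $\varsigma^\ell s^\ell$ at step $\ell$. Comparing its output on $x$ with $y$ reveals $\varsigma^L$. Thus $\varsigma$ is known unless $d$ and $L$ are both even, and in that case it affects only the odd-numbered steps. ∎

## B Proof of Theorem 3

*(a)* Let $M_0=M$, and let $M_1,\dots,M_m$ be the pretraining tasks. Put $H=(N+1)!\,d^{LN}$. By Lemma 1, except with probability $\delta/3$, the matrices $M_i$ have an integer relation with $c_0\ne0$ and norm at most $H$. It is also a relation among the vectors $v_i=M_ix$, all of which the learner can compute. Except with probability $\delta/3$, we also have $\|x\|^2\le3d/\delta$.

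Let $\rho$ be the bound of Lemma 2 for these $m+1$ vectors, and put
$$\beta=\frac{\delta}{3(2\rho+1)^{m+1}} .$$
For a fixed matrix $E$, projecting $x$ onto a top right singular vector gives $\Pr[\|Ex\|<\beta\|E\|]\le\beta$. The input $x$ is independent of the tasks. So, except with probability $\delta/3$,
$$\Big\|\sum_ic_iM_ix\Big\|\ge\beta\Big\|\sum_ic_iM_i\Big\|\qquad\text{for all }c\in\mathbb Z^{m+1}\text{ with }\|c\|\le\rho .$$

Apply Lemma 2 with $\eta=\beta\epsilon/2$. The span of its output contains a vector with nonzero zeroth coordinate, so some output $c$ has $|c_0|\ge1$. For this $c$,
$$\Big\|M+\sum_{i\ge1}\frac{c_i}{c_0}M_i\Big\|\le\frac\eta\beta=\frac\epsilon2 .$$
Return $-\sum_{i\ge1}(c_i/c_0)M_i$, computed to within $\epsilon/2$. Both $\log\rho$ and $\log(1/\eta)$ are polynomially bounded, which gives the running time.

*(b)* We use two published results. Let $F_2$ be the free group of rank two.

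- There are fixed elements $h_1,\dots,h_k\in F_2\times F_2$ for which the following problem is NP-complete: given a group element $g$ as a word, and $L$ in unary, decide whether $g$ is a product of at most $L$ of the $h_i^{\pm1}$ (Myasnikov et al., 2015).
- Two rotations of $\mathbb R^3$ about perpendicular axes, through an angle whose cosine lies in $\mathbb Q\setminus\{0,\pm\frac12,\pm1\}$, freely generate a free group (Świerczkowski, 1994).

The unit quaternions $(3+4\mathbf i)/5$ and $(3+4\mathbf j)/5$ induce such rotations, with cosine $-7/25$. They therefore generate a copy of $F_2$. Let a pair $(p,q)$ of unit quaternions act on $\mathbb R^4$ by $v\mapsto pvq^{-1}$. The kernel of this action is $\{\pm(1,1)\}$, and $F_2\times F_2$ has no torsion. After padding with an identity block, we obtain an embedding $\iota$ of $F_2\times F_2$ into the rational matrices of $SO(d)$. Let the dictionary consist of $I$ and the $\iota(h_i^{\pm1})$.

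Given an instance $(g,L)$, draw $x$ and run the supposed algorithm on $(x,\iota(g)x)$ for its time bound. Only polynomially many digits of $x$ are needed, and these can be sampled efficiently to within total variation $1/100$. Accept if the algorithm returns $w'\in[K]^L$ with $W_{w'}=\iota(g)$, which can be checked exactly.

A negative instance is never accepted. In a positive instance, $\iota(g)=W_w$ for some word of length exactly $L$, by padding with $I$. Almost surely, distinct tasks have distinct values at $x$, so every consistent word $w'$ satisfies $W_{w'}=W_w$. The instance is then accepted with probability greater than $1/2$. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
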